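# Variable Selection in High-Dimensional Time Series Models Whose Coefficients React to Past Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study variable selection in sparse time-series regressions whose coefficients drift and may react to past errors. The coefficients move by order $(h/T)^\alpha$ over $h$ periods, $0<\alpha\le1$, and the signal of a variable is the time average of its squared coefficient. For a bounded number of relevant variables among $n$ candidates, $T\le n\le\exp(T^{1/25})$, we find the order of the smallest signal that permits consistent selection. It is $T^{-1+1/(4\alpha)}(\log n)^{1/2-1/(4\alpha)}$ for $\alpha>1/2$ and $T^{-2\alpha/(2\alpha+1)}$ for $\alpha\le1/2$. When feedback is excluded and $\alpha\ge1/2$, it is the polynomially smaller rate $(\sqrt{\log n}/T)^{4\alpha/(4\alpha+1)}$. A polynomial-time forward search, tuned with knowledge of $\alpha$, attains these rates. It needs moment, eigenvalue and local stationarity conditions, which allow correlated bounded regressors, a lagged dependent variable and non-Gaussian GARCH errors. The lower bounds hold even with independent regressors and Gaussian errors. In that simpler design we also find the critical exponents for models with many structural breaks.

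## 1. INTRODUCTION

We ask which variables of a high-dimensional time-series regression can be discovered when the coefficients change over time, possibly in response to the shocks of the regression itself.

With constant coefficients, shrinkage methods give an answer. Medeiros and Mendes (2012) provide conditions under which the adaptive LASSO selects the correct model among more candidates than observations, with non-Gaussian and conditionally heteroskedastic errors. They apply it to inflation and to the equity premium, and they recall the evidence that models of the latter are unstable (Welch and Goyal 2008). A constant-coefficient fit measures an average effect, which can vanish for a variable that matters at every date.

Nonparametric theory suggests what to expect instead. A curve of smoothness $\alpha$ is estimated with squared error $T^{-2\alpha/(2\alpha+1)}$, but it is detected at the smaller squared norm $T^{-4\alpha/(4\alpha+1)}$ (Ingster 1993). That theory fixes the curve before the noise is drawn. Economic coefficients need not behave this way. Policy responds to outcomes, and trading erodes predictability once it becomes visible (Timmermann and Granger 2004). Score-driven models (Creal et al. 2013) and endogenous switching models (Chang et al. 2017) contain such feedback by construction.

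In this paper we show that feedback changes the exponent, and we determine the new one. The table gives the squared signal required, up to logarithms, with a bounded number of relevant variables and under the assumptions of Section 2. The classical estimation rate is shown for comparison.

| Drift | Estimation | Selection with feedback | Selection without feedback |
|---|---|---|---|
| $1/2\le\alpha\le1$ | $T^{-2\alpha/(2\alpha+1)}$ | $T^{-1+1/(4\alpha)}$ | $T^{-4\alpha/(4\alpha+1)}$ |
| Lipschitz, $\alpha=1$ | $T^{-2/3}$ | $T^{-3/4}$ | $T^{-4/5}$ |
| Random walk, $\alpha=1/2$ | $T^{-1/2}$ | $T^{-1/2}$ | $T^{-2/3}$ |

The random walk is the dividing case. A coefficient that is at least this rough can react quickly enough to erase its own trace from the data, and selection then needs as much signal as estimation. A smoother coefficient reacts with a delay. A statistic built from sufficiently short blocks exploits the delay and finds variables whose signal is far below the estimation rate.

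Our upper bound covers autoregressive distributed lag (ARDL) models with GARCH errors. The same phenomenon occurs with $m$ structural breaks. In a benchmark design, the critical size of a coefficient is $m^{1/4}/\sqrt T$ when the breaks are exogenous. It is $\max\{m^{1/3}/\sqrt T,\ m/T\}$ when they may depend on past shocks.

Much of the work on high-dimensional models with varying coefficients treats the coefficient curves as deterministic. Klopp and Pensky (2015) obtain minimax estimation rates, Lee and Mammen (2016) study penalized local smoothing, Yousuf and Ng (2021) study boosting, and Bodelet et al. (2026) develop local inference. Chudik et al. (2024) allow unstable parameters and select variables through effects averaged over the sample. For Gaussian white noise without feedback, exact selection at the testing rate is due to Ingster and Stepanova (2014); see also Comminges and Dalalyan (2012). Our result without feedback carries that rate over to dependent, correlated regressors. Bull (2017) studies the related problem of detecting a semimartingale observed in noise.

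The cancellation behind our lower bound is familiar in finance. Returns can be white noise although expected returns vary (Campbell 1991, Pástor and Stambaugh 2009), and an informed trader's orders can look like noise (Kyle 1985). We determine how much of this cancellation survives a limit on the speed of adjustment, and we show that no other form of feedback hides a signal of larger order. To our knowledge, the exponents under feedback for $\alpha>1/2$ and for breaks are new. The selector combines known devices: forward regression (Ing and Lai 2011, Das and Kempe 2011), products of residuals (Robinson 1988), and the estimation of a square by a product of two separate estimates.

Section 2 describes the model and the selector. Section 3 states the matching bounds, and Section 4 treats ARDL models and breaks. Section 5 closes the paper, and the appendix contains all proofs.

## 2. DEFINITION, NOTATION AND ASSUMPTIONS

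We observe $(y_t,x_t)$, $t=1,\dots,T$, generated by

$$y_t=\theta_t'x_t+u_t. \tag{1}$$

There is a filtration $\{\mathcal F_t\}$ such that $x_t,\theta_t\in\mathbb R^n$ are $\mathcal F_{t-1}$-measurable and $u_t$ is $\mathcal F_t$-measurable. Contemporaneous regressors are covered by placing them in $\mathcal F_{t-1}$. As in any model with latent coefficients, the filtration may contain more than the observed data.

There is an unknown non-random set $S$ such that $\theta_{jt}=0$ for all $t$ when $j\notin S$. The signal of variable $j$ and the smallest signal are

$$\kappa_j=\frac1T\sum_{t=1}^T\theta_{jt}^2,\qquad \kappa_*=\min_{j\in S}\kappa_j .$$

Write $E_s=E[\,\cdot\mid\mathcal F_s]$ and $L=\log n$. For a vector or matrix, $|\cdot|_\infty$ is the largest absolute entry and $\|Z\|_p=(E|Z|_\infty^p)^{1/p}$. The norms $|\cdot|_1$ and $|\cdot|_2$ are the usual vector norms. Put $X_t=1\vee|x_t|_\infty$. One number $A\ge3$ bounds all constants of the model, and the conditions below hold for all $1\le s\le t\le T$.

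**Assumption (DGP).**

1. $E_{t-1}u_t=0$ and $\|X_t(X_t+|u_t|)\|_8\le A$.
2. There are $\mathcal F_t$-measurable symmetric matrices $\Sigma_t$, with $|\Sigma_t|_\infty\le A$ and smallest eigenvalue at least $1/A$, such that
$$\|E_s[x_tx_t']-\Sigma_s\|_8\le A\{e^{-(t-s)/A}+((t-s)/T)^\alpha\}.$$

DGP(1) allows skewed errors with unbounded conditional variance. It restricts the largest regressor, so Gaussian regressors require $A$ to grow at least like $\log n$. DGP(2) says that second moments revert to a local level $\Sigma_t$, which may be random. The largest eigenvalue of $\Sigma_t$ may grow with $n$, so common factors are allowed. No irrepresentable condition is imposed.

**Assumption (DRIFT).** We have $|S|\le A$, $|\theta_t|_1\le A$, and

$$\|\Sigma_t-\Sigma_s\|_8+\big\|X_t^2|\theta_t-\theta_s|_1\big\|_8\le A((t-s)/T)^\alpha .$$

DRIFT limits how fast the coefficients move and says nothing about what moves them. For comparison we sometimes add the following.

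**Assumption (EXO).** The paths $\{\theta_t\}$ and $\{\Sigma_t\}$ are $\mathcal F_0$-measurable.

EXO covers deterministic curves and random paths drawn independently of the shocks.

The selector uses a block length $w$, an estimation window $W$ and a threshold $\tau>0$. Set $N=\lfloor(T-2W)/(4w)\rfloor$ and $t_k=2W+4w(k-1)$ for $k=1,\dots,N$. Define the sets of dates

$$P_k=(t_k-W,t_k],\qquad I_{1k}=(t_k+w,t_k+2w],\qquad I_{2k}=(t_k+3w,t_k+4w].$$

Fix a set $J$ of variables and $j\notin J$. On $P_k$, regress $y_t$ and $x_{jt}$ on $x_{Jt}$ by least squares, restricting each coefficient vector to the Euclidean ball of radius $A^2$. Take the solution of smallest norm. Let $\tilde y_t$ and $\tilde x_{jt}$ be the resulting forecast errors on $I_{1k}\cup I_{2k}$, and put

$$V_{ik}=\frac1w\sum_{t\in I_{ik}}\tilde x_{jt}\tilde y_t,\qquad \widehat G(j\mid J)=\frac1N\sum_{k=1}^NV_{1k}V_{2k}. \tag{2}$$

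Thus $\widehat G$ measures whether the association between the two forecast errors persists from one block to the next.

**Definition (Selector).** Start from $J=\emptyset$. While $\max_{j\notin J}\widehat G(j\mid J)>\tau$, add a maximizer to $J$. Then return

$$\widehat S=\{j\in J:\widehat G(j\mid J\setminus\{j\})>\tau\}.$$

This takes a polynomial number of constrained least squares fits.

To describe the target of (2), let $\Sigma_k^J$ be the Schur complement of the $J\times J$ block in $\Sigma_{t_k}$. Define

$$\mu_k(j\mid J)=\sum_{l\in S\setminus J}(\Sigma_k^J)_{jl}\,\theta_{l,t_k},\qquad G(j\mid J)=\frac1N\sum_k\mu_k(j\mid J)^2,\qquad B_j=\frac1N\sum_k\theta_{j,t_k}^2 .$$

Here $\mu_k$ is the local partial covariance of $x_j$ and $y$ given $x_J$. The error that matters is

$$\mathcal E=\max_{|J|\le6A^7,\ j\notin J}\Big(|\widehat G(j\mid J)-G(j\mid J)|-\tfrac12G(j\mid J)\Big)_+ .$$

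**Proposition 1.** Under DGP and DRIFT, $\widehat S=S$ on the event that $\mathcal E\le\tau$ and $\min_{j\in S}B_j\ge8A^2\tau$.

## 3. MAIN RESULTS

We first fix the number of candidates and the tuning parameters. There are three cases, each with its own block length $w$ and rate $r_T$.

**Assumption (REG).** We have $T\le n\le\exp(T^{1/25})$, $W=\lceil T(L/T)^{1/(2\alpha+1)}\rceil$ and $A\log T\le w$. One of the following cases applies.

| Case | Conditions | $w$ | $r_T$ |
|---|---|---|---|
| R1 | $1/2<\alpha\le1$ | $\lceil T(L/T)^{1/(2\alpha)}\rceil$ | $T^{-1+1/(4\alpha)}L^{1/2-1/(4\alpha)}$ |
| R2 | $0<\alpha\le1/2$ | $\lceil T^{2\alpha/(2\alpha+1)}\rceil$ | $T^{-2\alpha/(2\alpha+1)}$ |
| R3 | $1/2\le\alpha\le1$ and EXO | $\lceil T(\sqrt L/T)^{2/(4\alpha+1)}\rceil$ | $(\sqrt L/T)^{4\alpha/(4\alpha+1)}$ |

For fixed $A$, the condition $A\log T\le w$ holds for all large $T$. Throughout, $T$ exceeds a number that depends only on $\alpha$. The letter $K$ denotes a quantity of the form $C_\alpha A^{c_0}$, with $c_0$ an absolute constant, and it may change from line to line.

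**Proposition 2.** Under DGP, DRIFT and REG, $E\,\mathcal E\le Kr_T$.

**Theorem 1 (Selection).** Under DGP, DRIFT and REG, for every $\tau>0$,

$$P\big(\widehat S\ne S,\ \kappa_*\ge100A^2\tau\big)\le Kr_T/\tau .$$

The bound allows $A$, and hence the number of relevant variables, to grow with $T$. For fixed $A$ it gives consistency whenever the signal is of larger order than $r_T$ and $\tau$ is chosen between the two.

The converse already holds in a simple setting. In the *benchmark design*, the coordinates of $x_t$ are independent uniform signs and $u_t\sim N(0,1)$. Moreover, $x_{t+1}$, $u_t$ and $\mathcal F_{t-1}$ are mutually independent.

**Theorem 2 (Lower Bound).** Fix one of the cases of REG and $c\in(0,1/4]$. There are processes $\mathbb P_1,\dots,\mathbb P_n$ in the benchmark design with the following properties as $T\to\infty$.

1. Each satisfies DGP and DRIFT with $A=3$, and also EXO in case R3.
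2. Under $\mathbb P_j$ we have $S=\{j\}$, and $\kappa_j\ge cr_T/2$ with probability tending to one, uniformly in $j$.
3. Every selector $\widetilde S$ satisfies
$$\frac1n\sum_{j=1}^n\mathbb P_j(\widetilde S=\{j\})\le5c^2+o(1).$$

In case R2 more is true. The law of the data under every $\mathbb P_j$ is within $o(1)$, in total variation, of one law under which $\{y_t\}$ is i.i.d. and independent of all regressors.

Call $r_T$ the *selection threshold* of a class of processes if two things hold. First, whenever $b_T/r_T\to\infty$, some selector has $P(\widetilde S\ne S,\ \kappa_*\ge b_T)\to0$ uniformly over the class. Second, no selector has this property when $b_T$ is a sufficiently small constant multiple of $r_T$.

**Corollary 1 (Threshold and Oracle Property).** Fix $A\ge3$ and $\alpha$. In each case of REG, $r_T$ is the selection threshold under DGP and DRIFT, with EXO added in case R3. If $\tau/r_T\to\infty$ and $P(\kappa_*\ge100A^2\tau)\to1$, then any estimator computed from the variables in $\widehat S$ equals the same estimator computed from $S$, with probability tending to one.

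### 3.1. Selection of $w$ and $\tau$

The proof of Proposition 2 shows where the new exponent comes from. Apart from smaller terms, the error in (2) has order

$$\underbrace{\sqrt{L/(Tw)}}_{\text{noise}}\;+\;\underbrace{(w/T)^{2\alpha}}_{\text{drift}}\;+\;\underbrace{w^{-1/2}(w/T)^\alpha}_{\text{feedback}} .$$

Balancing the first two terms gives the classical testing rate. The third is the noise in one block multiplied by the later movement of the coefficient. Under EXO these products average out, whereas under feedback they can all have the same sign.

Shortening the blocks reduces the feedback term exactly when $\alpha>1/2$. For Lipschitz drift, the block length falls from about $T^{3/5}$ under EXO to about $T^{1/2}$ under feedback. Our tuning uses $\alpha$ and $A$, and we do not prove that a data-driven choice attains the same rates.

## 4. APPLICATIONS

### 4.1. ARDL Models with GARCH Errors

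Consider a drifting version of the type of model simulated by Medeiros and Mendes (2012):

$$y_t=\phi_ty_{t-1}+\beta_t'z_t+u_t,\qquad z_t=\sum_{l\ge1}\Psi_l\eta_{t-l},$$

$$u_t=h_t^{1/2}\varepsilon_t,\qquad h_t=a_0+a_1u_{t-1}^2+a_2h_{t-1}.$$

Here $y_0=0$, $x_t=(y_{t-1},z_t')'$ and $\theta_t=(\phi_t,\beta_t')'$.

**Proposition 3.** Suppose the following hold for constants $C$ and $\varrho<1$ that do not depend on $T$.

1. The pairs $(\eta_t,\varepsilon_t)$, $t\in\mathbb Z$, are i.i.d., centered, adapted and independent of $\mathcal F_{t-1}$. The two components are independent, $E\varepsilon_t^2=1$ and $|\eta_t|_\infty\le C$.
2. The absolute row sums of $\Psi_l$ are at most $C\varrho^l$. The smallest eigenvalue of $\operatorname{Var}z_t$ is at least $1/C$.
3. $\{u_t\}$ is a fixed stationary GARCH process with $a_0>0$ and $Eu_t^{24}<\infty$.
4. $|S|\le C$, $|\phi_t|\le\varrho$, $|\beta_t|_1\le C$, and $\big\||\theta_t-\theta_s|_1\big\|_{24}\le C(|t-s|/T)^\alpha$.

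Then DGP and DRIFT hold with a fixed $A$. If $\{\theta_t\}$ is $\mathcal F_0$-measurable, EXO holds too.

Within these bounds, the coefficients may be any functions of past shocks and regressors.

### 4.2. Endogenous Breaks

Return to the benchmark design, with $|S|\le q$ for a fixed $q\ge1$ and with $T\le n\le T^C$. Fix $a>0$ and $0<b<1$. Suppose that the vector $\theta_t$ changes at most $m=\lfloor T^b\rfloor$ times, and that

$$\theta_*\le|\theta_{jt}|\le2\theta_*\quad\text{for all }j\in S\text{ and all }t,\qquad\theta_*=T^{-a}.$$

The dates and directions of the breaks may depend on the past.

**Theorem 3 (Breaks).** Let $a^*=\min\{1/2-b/3,\ 1-b\}$. If $a<a^*$, a polynomial-time selector, tuned with $a$ and $b$, recovers $S$ with probability tending to one uniformly over this class. If $a>a^*$, the worst-case success probability of every selector tends to zero. When $\{\theta_t\}$ is required to be $\mathcal F_0$-measurable, the same statements hold with $a^*=1/2-b/4$.

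## 5. CONCLUSION

We determined how much signal is needed to select a bounded number of variables whose coefficients drift, under moment, eigenvalue and local stationarity conditions. For $1/2\le\alpha\le1$, feedback from past shocks raises the threshold by a power of the sample size. Selection remains easier than estimation exactly when the coefficients are smoother than a random walk.

The sharp dependence on a growing number of relevant variables remains open, as do smoothness above one and adaptation to unknown $\alpha$. We have not studied the finite-sample performance of the selector.

## APPENDIX A. PROOFS

*Proof of Proposition 1.* Let $|J|\le6A^7$, and suppose that $O=S\setminus J$ is not empty. Put $B_O=\sum_{j\in O}B_j$. The $O\times O$ block of $\Sigma_k^J$ has eigenvalues in $[1/A,A^2]$. Hence $\sum_{j\in O}G(j\mid J)\ge B_O/A^2$, and

$$\max_{j\in O}G(j\mid J)\ge G^*:=\frac{B_O}{A^2|O|}\ge8\tau .$$

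It follows that $\max_j\widehat G(j\mid J)\ge G^*/2-\tau>\tau$, so the search continues. The chosen index $\hat\jmath$ satisfies $\frac32G(\hat\jmath\mid J)+\tau\ge G^*/2-\tau$. Therefore $G(\hat\jmath\mid J)\ge G^*/6\ge B_O/(6A^3)$.

Let $R(J)=N^{-1}\sum_k\theta_{O,t_k}'(\Sigma_k^J)_{OO}\,\theta_{O,t_k}$ be the average unexplained variance. Then $0\le R(J)\le A^2B_O$. Adding $\hat\jmath$ lowers $R$ by

$$\frac1N\sum_k\frac{\mu_k(\hat\jmath\mid J)^2}{(\Sigma_k^J)_{\hat\jmath\hat\jmath}}\ge\frac{B_O}{6A^4}.$$

So at most $6A^6$ steps start from the same set $O$, and $S\subset J$ after at most $6A^7$ steps. At that point every $G(j\mid J)$ is zero, and the search stops.

For $j\in J\setminus S$ we have $G(j\mid J\setminus\{j\})=0$, so $j$ is removed. For $j\in S$ we have $G(j\mid J\setminus\{j\})\ge B_j/A^2\ge8\tau$, so $j$ is kept. □

Proposition 2 needs two lemmas.

**Lemma 1.** For $i\le M$, let $\{D_{ik}\}_{k\le N}$ be martingale differences with respect to $\{\mathcal G_k\}$, with $|D_{ik}|\le B$.

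(a) If $E[D_{ik}^2\mid\mathcal G_{k-1}]\le U_k$ for all $i$, then
$$E\max_i\Big|\sum_kD_{ik}\Big|\le B^{-1}\sum_kEU_k+B\log(2M).$$

(b) If $\nu_{ik}$ is $\mathcal G_{k-1}$-measurable and $\lambda>0$, then
$$E\max_i\Big(\Big|\sum_k\nu_{ik}D_{ik}\Big|-\frac{\lambda B^2}2\sum_k\nu_{ik}^2\Big)_+\le\frac{\log(2M+1)}\lambda .$$

*Proof.* If $M'$ variables satisfy $Ee^{Z_i}\le1$, Jensen's inequality gives $E\max_iZ_i\le\log M'$.

For (a), apply this to $\pm B^{-1}\sum_kD_{ik}-B^{-2}\sum_kE[D_{ik}^2\mid\mathcal G_{k-1}]$, using $e^x\le1+x+x^2$ for $|x|\le1$. For (b), apply it to $0$ and to $\pm\lambda\sum_k\nu_{ik}D_{ik}-\frac12\lambda^2B^2\sum_k\nu_{ik}^2$, using Hoeffding's lemma. □

Define the $n\times(n+1)$ matrices $M_t=x_t(x_t',y_t)$ and $Q_t=(\Sigma_t,\Sigma_t\theta_t)$. Put $g=\lceil A\log T\rceil$. For a set of dates $I$, let $\bar M_I$ and $\bar Q_I$ be the averages of $M_t$ and $Q_{t-g}$ over $t\in I$.

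**Lemma 2.** Assume DGP and DRIFT, and let $I=(t_0,t_0+\ell]$ with $t_0\ge g$. Then

$$\bar M_I=\bar Q_I+\ell^{-1/2}\Xi_I+\Delta_I,\qquad\|\Xi_I\|_8\le K\sqrt L,\qquad\|\Delta_I\|_8\le K(\log T/T)^\alpha .$$

The matrix $\Xi_I$ is $\mathcal F_{t_0+\ell}$-measurable. For $s\le t_0-g$,

$$E_s\Xi_I=0,\qquad E\max_{i,j}E_s(\Xi_I)_{ij}^4\le K .$$

*Proof.* For $s<t$, DGP(1) gives

$$E_s[x_ty_t]-\Sigma_s\theta_s=(E_s[x_tx_t']-\Sigma_s)\theta_s+E_s[x_tx_t'(\theta_t-\theta_s)].$$

Together with the moment bound for $s=t$, this yields, for $s\le t$,

$$\|E_sM_t-Q_s\|_8\le K\{e^{-(t-s)/A}+((t-s)/T)^\alpha\},\qquad\|Q_t-Q_s\|_8\le K((t-s)/T)^\alpha. \tag{3}$$

Set $\Xi_I=\ell^{-1/2}\sum_{t\in I}(M_t-E_{t-g}M_t)$. Then $E_s\Xi_I=0$, and (3) gives the bound on $\Delta_I$.

Write $\Xi_I=\sum_{l=0}^{g-1}\ell^{-1/2}\sum_{t\in I}D_{t,l}$, where $D_{t,l}=E_{t-l}M_t-E_{t-l-1}M_t$. For each $l$ these are martingale differences in $t$. By (3),

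$$\|D_{t,l}\|_8\le d_l:=K\{e^{-l/A}+((l+1)/T)^\alpha\},\qquad\sum_{l<g}d_l\le K.$$

Martingale differences in $\mathbb R^M$, $M\ge3$, satisfy

$$\Big\|\sum_tD_t\Big\|_8\le C\sqrt{\log M}\,\Big(\sum_t\|D_t\|_8^2\Big)^{1/2}.$$

This follows from Pinelis (1994, Theorem 4.1), applied in $\ell_p$ with $p=2\vee\log M$. Summing over $l$ bounds $\|\Xi_I\|_8$.

Finally, the conditional Burkholder and Minkowski inequalities give, for every entry,

$$\big(E_s(\Xi_I)_{ij}^4\big)^{1/4}\le C\sum_{l<g}\Big(E_s\Big[\ell^{-1}\sum_{t\in I}|D_{t,l}|_\infty^2\Big]^2\Big)^{1/4}.$$

The right side does not depend on $(i,j)$, and its $L^4$ norm is at most $C\sum_ld_l$. □

*Proof of Proposition 2.* Write $\langle f\rangle=N^{-1}\sum_kf_k$. For large $T$, REG gives

$$g\le w\le W\le T/16,\qquad T/(8w)\le N\le T/(4w),\qquad L^9\le N.$$

The last inequality holds because $T/w\ge T^{0.39}$ in all three cases. Maxima below run over the pairs $(J,j)$ in the definition of $\mathcal E$. The logarithm of their number is at most $KL$.

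*Step 1: the rolling regressions.* Let $\epsilon_k=|\bar M_{P_k}-Q_{t_k}|_\infty$. Lemma 2 and (3) give

$$\|\epsilon_k\|_8\le K\{\sqrt{L/W}+(W/T)^\alpha\}\le K\epsilon,\qquad\epsilon:=(L/T)^{\alpha/(2\alpha+1)}.$$

Consider either regression on $P_k$. Let $H$ be the $J\times J$ block of $\Sigma_{t_k}$. Let $p$ consist of the rows $J$ of the column of $Q_{t_k}$ that belongs to the response. Let $\hat H$ and $\hat p$ be the same parts of $\bar M_{P_k}$.

The vector $\beta=H^{-1}p$ satisfies $\beta'H\beta\le A^3$, so it lies in the ball of radius $A^2$. The constrained estimate $\hat\beta$ therefore satisfies $(\hat H\hat\beta-\hat p)'(\hat\beta-\beta)\le0$. Hence

$$A^{-1}|\hat\beta-\beta|_2^2\le\{(H-\hat H)\hat\beta+\hat p-p\}'(\hat\beta-\beta),$$

which gives $|\hat\beta-\beta|_2\le K\epsilon_k$.

Write $\tilde x_{jt}=v_k'x_t$ and $\tilde y_t=(x_t',y_t)c_k$. The vectors $v_k$ and $c_k$ are $\mathcal F_{t_k}$-measurable, their $\ell_1$ norms are at most $K$, and $V_{ik}=v_k'\bar M_{I_{ik}}c_k$. The equations $H\beta=p$ for the two responses cancel the first-order estimation errors, so

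$$|v_k'Q_{t_k}c_k-\mu_k|=|(\hat\beta_x-\beta_x)'H(\hat\beta_y-\beta_y)|\le K\epsilon_k^2. \tag{4}$$

*Step 2: truncation.* Put $Z=(N/L)^{1/4}$. Let $\widetilde\Xi_{ik}$ be $\Xi_{I_{ik}}1\{|\Xi_{I_{ik}}|_\infty\le Z\}$ minus its conditional mean. We condition on $\mathcal F_{t_k}$ for $i=1$ and on $\mathcal F_{t_k+2w}$ for $i=2$. Since $w\ge g$, the matrix $\Xi_{I_{ik}}$ has conditional mean zero. Thus

$$\|\Xi_{I_{ik}}-\widetilde\Xi_{ik}\|_2\le2\|\Xi_{I_{ik}}\|_8^4Z^{-3}\le KL^2(L/N)^{3/4}\le K\sqrt{L/N}. \tag{5}$$

Set $\xi_{ik}=v_k'\widetilde\Xi_{ik}c_k$, so that $|\xi_{ik}|\le KZ$. The sequences $\xi_{1k}$, $\xi_{2k}$ and $\xi_{1k}\xi_{2k}$ are martingale differences for $\mathcal G_k=\mathcal F_{t_k+4w}$. By Lemma 2, $E_{t_k}(\xi_{1k}^4+\xi_{2k}^4)\le U_k$, where $U_k$ does not depend on $(J,j)$ and $EU_k\le K$.

Apply Lemma 1(a), with $B=KZ^2$, to $\xi_{1k}\xi_{2k}$ and to $\xi_{ik}^2-E_{t_k}\xi_{ik}^2$. Since $E_{t_k}\xi_{ik}^2\le U_k^{1/2}$, we obtain

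$$E\max|\langle\xi_1\xi_2\rangle|\le K\sqrt{L/N},\qquad E\max\langle\xi_i^2\rangle\le K. \tag{6}$$

*Step 3: the predictable part.* Write

$$V_{ik}=\nu_{ik}+w^{-1/2}\xi_{ik}+\delta_{ik}.$$

In cases R1 and R2 take $\nu_{ik}=v_k'Q_{t_k}c_k$. In case R3 take $\nu_{ik}=v_k'\bar Q_{I_{ik}}c_k$. In each case $\nu_{ik}$ is $\mathcal F_{t_k}$-measurable; this is the only use of EXO.

Lemma 2 and (3)–(5) give $\|\max|\nu_{ik}-\mu_k|\|_2\le Ke_1$ and $\|\max|\delta_{ik}|\|_2\le Ke_2$, where

$$e_1=\epsilon^2+(w/T)^\alpha,\qquad e_2=\begin{cases}\sqrt{L/T}+(w/T)^\alpha&\text{in R1 and R2},\\ \sqrt{L/T}&\text{in R3}.\end{cases}$$

In R3 we used $(\log T/T)^\alpha\le\sqrt{L/T}$, which holds because $\alpha\ge1/2$ and $n\ge T$.

*Step 4: expansion.* We have

$$\widehat G-G=\langle(\nu_1+\delta_1)(\nu_2+\delta_2)-\mu^2\rangle+\frac{\langle\nu_1\xi_2+\nu_2\xi_1\rangle}{\sqrt w}+\frac{\langle\delta_1\xi_2+\delta_2\xi_1\rangle}{\sqrt w}+\frac{\langle\xi_1\xi_2\rangle}w .$$

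For the first term, use $|(\mu+p_1)(\mu+p_2)-\mu^2|\le\mu^2/4+3(p_1^2+p_2^2)$. Its absolute value is at most $G/4$ plus a remainder whose maximum has mean at most $K(e_1^2+e_2^2)$.

For the second term, use Lemma 1(b) with $B=KZ$ and $\lambda=\sqrt w/(8B^2)$. Its absolute value is at most $\langle\nu_1^2+\nu_2^2\rangle/16$ plus a remainder whose maximum has mean at most $KZ^2L/(Nw)\le K\sqrt{L/(Tw)}$. Moreover,

$$\langle\nu_1^2+\nu_2^2\rangle/16\le G/4+\langle(\nu_1-\mu)^2+(\nu_2-\mu)^2\rangle/8 .$$

By the Cauchy–Schwarz inequality and (6), the largest absolute value of the third term has mean at most $Ke_2/\sqrt w$. By (6), that of the fourth has mean at most $K\sqrt{L/(Tw)}$. Therefore

$$E\,\mathcal E\le K\{\sqrt{L/(Tw)}+e_2/\sqrt w+e_1^2+e_2^2\}.$$

In all cases $L/T\le\sqrt{L/(Tw)}$. It remains to insert the values of $w$.

- In R1, $(w/T)^{2\alpha}\asymp L/T$, $\epsilon^4\le L/T$ and $\sqrt{L/(Tw)}\asymp r_T$.
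- In R2, $(w/T)^{2\alpha}\asymp1/w\asymp r_T$, $L/T\le1/w$, and $\epsilon^4\le r_T$ because $L^2\le T$.
- In R3, $(w/T)^{2\alpha}\asymp\sqrt{L/(Tw)}\asymp r_T$ and $\epsilon^4\le L/T$.

In each case the bound is at most $Kr_T$. □

*Proof of Theorem 1.* For $t>2W$, let $\bar t$ be the largest $t_k$, $k\le N$, below $t$. Then $t-\bar t\le8w$, and each $t_k$ is used at most $8w$ times. Hence

$$\sum_{t>2W}\theta_{jt}^2\le4TB_j+2\sum_{t>2W}|\theta_t-\theta_{\bar t}|_1^2 .$$

For $t\le2W$, use $\theta_{jt}^2\le2\theta_{j,t+2W}^2+2|\theta_{t+2W}-\theta_t|_1^2$. Together these give $\kappa_j\le12B_j+\mathcal E'$ for all $j$, where $\mathcal E'\ge0$ and, by DRIFT,

$$E\,\mathcal E'\le K\{(w/T)^{2\alpha}+(W/T)^{2\alpha+1}\}\le Kr_T .$$

If $\mathcal E\vee\mathcal E'\le\tau$ and $\kappa_*\ge100A^2\tau$, then $\min_{j\in S}B_j\ge8A^2\tau$, and Proposition 1 gives $\widehat S=S$. Markov's inequality and Proposition 2 complete the proof. □

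*Proof of Theorem 2.* Let $\{e_t\}_{t\in\mathbb Z}$ be i.i.d. $N(0,1)$. We construct a scalar process $\vartheta_t$ from past values of $e$ and auxiliary randomness, all independent of the regressors. The filtration is generated by $x_s$ for $s\le t+1$, by $e_s$ for $s\le t$, and by the auxiliary variables.

Under $\mathbb P_j$, set $\theta_{jt}=\vartheta_t$ and $u_t=x_{jt}e_t$. This is the benchmark design, and DGP holds with $\Sigma_t=I$ and $A=3$. Moreover $y_t=x_{jt}Y_t$, where $Y_t=\vartheta_t+e_t$.

Under $\mathbb P_0$, let $y_t$ be i.i.d. from a symmetric law $F$, independently of the regressors. The Kullback–Leibler divergence of the data under $\mathbb P_j$ from $\mathbb P_0$ equals the divergence $\mathcal D$ of $(Y_1,\dots,Y_T)$ from $F^{\otimes T}$. Fano's inequality gives

$$\frac1n\sum_j\mathbb P_j(\widetilde S=\{j\})\le\frac{\mathcal D+\log2}L. \tag{7}$$

Each $\vartheta_t$ below is centered Gaussian with variance at most a negative power of $T$. Clipping it to $[-1,1]$ does not increase its increments, and changes the sample with probability $o(1)$. We may therefore ignore the bound on $|\theta_t|_1$. A centered Gaussian variable has $L^8$ norm at most twice its $L^2$ norm, so DRIFT follows from

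$$E(\vartheta_t-\vartheta_{t-h})^2\le(h/T)^{2\alpha}. \tag{8}$$

For $v\in(0,1)$, put $\rho=(1+v)^{-1/2}$, and let $\zeta_t$ be the stationary solution of

$$\zeta_{t+1}=\rho(\zeta_t-ve_t).$$

Then $E\zeta_t^2=v$ and

$$E(\zeta_t-\zeta_{t-h})^2=2v(1-\rho^h)\le\min\{2v,\ v^2h\}. \tag{9}$$

The variance of $(Tv)^{-1}\sum_t\zeta_t^2$ is $O(1/(Tv))$, so this ratio tends to one in probability if $Tv\to\infty$. The transfer function from $e_t$ to $\zeta_t+e_t$ is

$$\psi(z)=1-\frac{v\rho z}{1-\rho z}=\frac{\rho-z}{\rho(1-\rho z)} .$$

Its modulus is $1/\rho$ on the unit circle. Hence $\zeta_t+e_t$ is i.i.d. $N(0,1+v)$.

*Case R2.* Take $v=cr_T$, $\vartheta_t=\zeta_t$ and $F=N(0,1+v)$. Then $\mathcal D=0$ and $Tv\to\infty$. Since $2\alpha\le1$, (9) is at most $2v(vh)^{2\alpha}\le(h/T)^{2\alpha}$, which is (8).

*Case R1.* Take $v=c\sqrt{L/(Tw)}$ and $F=N(0,1+v)$. Delay the feedback by setting

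$$\vartheta_t=\frac1w\sum_{l=0}^{w-1}\zeta_{t-l}.$$

Here $v/(cr_T)\to1$, $Tv\to\infty$ and $vw\to0$. Since $\vartheta_t-\vartheta_{t-1}=(\zeta_t-\zeta_{t-w})/w$, (9) gives

$$E(\vartheta_t-\vartheta_{t-h})^2\le v^2\min\{h,\ h^2/w\}\le v^2w(h/w)^{2\alpha}\le c^2(h/T)^{2\alpha}.$$

Also $E(\vartheta_t-\zeta_t)^2\le v^2w=o(v)$, so $\kappa_j/v\to1$ in probability.

The transfer function of $Y_t$ is $\psi+\chi$, where

$$\chi(z)=\Big(1-\frac1w\sum_{l<w}z^l\Big)\frac{v\rho z}{1-\rho z}.$$

On the unit circle the bracket has modulus at most $w|1-z|/2$, and $|1-\rho z|\ge\sqrt\rho\,|1-z|$. Hence $|\chi|\le vw/2\to0$. The mean of $|\chi|^2$ over the circle is $E(\vartheta_t-\zeta_t)^2\le v^2w$.

The normalized spectral density $f=\rho^2|\psi+\chi|^2$ of $\rho Y_t$ thus satisfies $|f-1|\le3|\chi|\le1/2$ for large $T$. Write the covariance matrix of $(\rho Y_t)_{t\le T}$ as $I+\Gamma$. The eigenvalues $\gamma_i$ of $\Gamma$ lie in $[-1/2,1/2]$, and Parseval's identity gives $\sum_i\gamma_i^2\le9Tv^2w$. Therefore

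$$\mathcal D=\frac12\sum_i\{\gamma_i-\log(1+\gamma_i)\}\le\frac12\sum_i\gamma_i^2\le5c^2L .$$

*Case R3.* Take $v=c\sqrt{L/(Tw)}\le c(w/T)^{2\alpha}$ and $F=N(0,1)$. Let $\vartheta_t=\sqrt v\sum_l\omega_le^*_{t-l}$, where $e^*$ is an independent copy of $e$ placed in $\mathcal F_0$. The weights are proportional to $(w-|l|)_+$, with $\sum_l\omega_l^2=1$.

Since $\sum_l(\omega_l-\omega_{l+1})^2\le3/w^2$, the left side of (8) is at most $v\min\{4,3h^2/w^2\}\le4v(h/w)^{2\alpha}$. So (8) holds. The autocovariances of $\vartheta_t$ lie in $[0,v]$ and vanish from lag $2w-1$ on. Hence $\kappa_j/v\to1$ in probability, and again $v/(cr_T)\to1$.

The covariance matrix of $Y$ is $I+\Gamma$, with $\Gamma$ positive semidefinite and $\sum_i\gamma_i^2\le4Tv^2w$. Thus $\mathcal D\le\frac14\sum_i\gamma_i^2\le c^2L$.

In all three cases, (7) gives the claim. □

*Proof of Corollary 1.* For the upper bound, take $\tau=b_T/(100A^2)$ in Theorem 1. For the lower bound, take $c=1/4$ in Theorem 2. The two estimators coincide on $\{\widehat S=S\}$. □

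*Proof of Proposition 3.* Constants $C$ and $\varrho_1<1$ may change from line to line. For a fixed $\theta=(\phi,\beta')'$ within the stated bounds, define

$$y_t(\theta)=\sum_{l\ge0}\phi^l(\beta'z_{t-l}+u_{t-l}),\qquad x_t(\theta)=(y_{t-1}(\theta),z_t')'.$$

Let $\Sigma(\theta)=Ex_t(\theta)x_t(\theta)'$, and take $\Sigma_t=\Sigma(\theta_t)$. This choice gives the statement about EXO.

Both $X_t$ and $\sup_\theta|x_t(\theta)|_\infty$ are at most $\bar X_t=C(1+\sum_l\varrho^l|u_{t-1-l}|)$, and $\|\bar X_t\|_{24}\le C$. Hölder's inequality gives DGP(1) and the part of DRIFT that concerns $\theta_t$. Next,

$$|y_t(\theta)-y_t(\tilde\theta)|\le|\theta-\tilde\theta|_1\sum_l\varrho^l\bar X_{t-l}.$$

So $\Sigma(\theta)$ is Lipschitz from $|\cdot|_1$ to $|\cdot|_\infty$, which completes DRIFT.

The shock $u_{t-1}$ is uncorrelated with $z_t$ and with the other terms of $y_{t-1}(\theta)$. The standard deviation of $d_0y_{t-1}(\theta)+d'z_t$ is therefore at least $|d_0|/C$. By the triangle inequality it is also at least $|d|_2/C-C|d_0|$. These two bounds keep the smallest eigenvalue of $\Sigma(\theta)$ away from zero.

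Iterate the identity

$$y_t-y_t(\theta_s)=\phi_t\{y_{t-1}-y_{t-1}(\theta_s)\}+(\theta_t-\theta_s)'x_t(\theta_s).$$

For $s\le t$ it gives $\|x_t-x_t(\theta_s)\|_{12}\le C\{((t-s)/T)^\alpha+\varrho^{t-s}\}$. By Hölder's inequality, $\|x_tx_t'-x_t(\theta_s)x_t(\theta_s)'\|_8$ obeys a bound of the same form.

Each coordinate of $x_t(\theta)$ is a linear filter of the martingale differences $(\eta,u)$. The $\ell_1$ norms of its coefficients decay geometrically, uniformly in $\theta$. The part due to shocks dated $s$ or earlier has an envelope with $L^{24}$ norm at most $C\varrho_1^{t-s}$.

The remaining part has conditional mean zero given $\mathcal F_s$. Its conditional and unconditional second moments differ only through

$$E_su_r^2-Eu_r^2=(a_1+a_2)^{r-s-1}(h_{s+1}-Eh_{s+1}),\qquad r>s,$$

where $a_1+a_2<1$. Hence $\sup_\theta|E_s[x_t(\theta)x_t(\theta)']-\Sigma(\theta)|_\infty$ has $L^8$ norm at most $C\varrho_1^{t-s}$. Since $\theta_s$ is $\mathcal F_s$-measurable, it may be substituted for $\theta$. This proves DGP(2). □

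*Proof of Theorem 3. Upper bound.* Let $w=\lceil T^d\rceil$ with $0<d<1$. Split the dates after $1$ into $N\asymp T/w$ cells $(s_k,s_k+2w]$, each made of two blocks of length $w$. Let $V_{ik}$ be the block averages of $x_{jt}y_t$. Select $j$ when $\widehat G_j=N^{-1}\sum_kV_{1k}V_{2k}$ exceeds $\theta_*^2/2$.

Write $V_{ik}=\theta_{j,s_k}+w^{-1/2}\xi_{ik}+\delta_{ik}$, where

$$\xi_{ik}=w^{-1/2}\sum_{t\in\text{block}}\{x_{jt}(u_t+\theta_{s_k}'x_t)-\theta_{j,s_k}\}.$$

Then $|\delta_{ik}|\le4q\theta_*$, and $\delta_{ik}=0$ outside at most $m$ cells. The summands of $\xi_{ik}$ are conditionally sub-Gaussian martingale differences for the filtration $\sigma(\mathcal F_{t-1},u_t)$. So $\xi_{ik}$ is conditionally centered and sub-Gaussian, and $\xi_{1k}\xi_{2k}$ is conditionally centered and sub-exponential.

Bernstein's inequality and a union bound give

$$\max_j\Big|\widehat G_j-\frac1N\sum_k\theta_{j,s_k}^2\Big|=O_p(\log T)\Big\{\frac{\theta_*}{\sqrt T}+\frac1{\sqrt{Tw}}+\frac{mw}T\theta_*^2+\frac{m\sqrt w}T\theta_*\Big\}.$$

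This is $o_p(\theta_*^2)$, uniformly over the class, if

$$\max\{0,4a-1\}<d<\min\{1-b,\ 2(1-b-a)\}.$$

Such a $d$ exists when $a<\min\{1/2-b/3,\ 1-b\}$.

If the path is $\mathcal F_0$-measurable, center $V_{ik}$ at the block average of $\theta_{jt}$ and use $\theta_t$ in the definition of $\xi_{ik}$. Then $\delta_{ik}=0$, and the block averages differ from $\theta_{j,s_k}$ in at most $m$ cells. The last error term disappears, and $a<1/2-b/4$ suffices.

*Lower bound.* We use the construction leading to (7), with $\vartheta_t=\theta_*\sigma_k$ on the $k$th block of length $w$. Here $\sigma_k=\pm1$, and $\sigma_1$ is uniform.

Suppose that $\sigma_k$ is uniform given the earlier values of $Y$. After block $k$ its conditional mean is $\pi_k=\tanh(\theta_*\sum_{t\in\text{block}}Y_t)$. If $\sigma_k$ has the sign of $\pi_k$, reverse it with probability $|\pi_k|/(1+|\pi_k|)$. Otherwise keep it. Given the values of $Y$ so far, the new sign $\sigma_{k+1}$ agrees with $\pi_k$ with probability

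$$\frac{1+|\pi_k|}2\cdot\frac1{1+|\pi_k|}=\frac12 .$$

By induction, the blocks of $Y$ are i.i.d. Each is an equal mixture of $N(\pm\theta_*\mathbf 1,I_w)$.

Suppose $\theta_*^2w\le1$. The chi-square divergence of this mixture from $N(0,I_w)$ is $\cosh(\theta_*^2w)-1\le\theta_*^4w^2$. So, with $F=N(0,1)$, we have $\mathcal D\le2T\theta_*^4w$. A reversal has probability $E|\pi_k|/2\le\theta_*\sqrt w$, so the expected number of breaks is at most $T\theta_*/\sqrt w$.

There are two ranges of $a$.

- If $a>1-b$, take $w=1$. Then $Y_t$ is i.i.d. and symmetric. Choosing $F$ to be its law gives $\mathcal D=0$.
- If $1/2-b/3<a\le1-b$, take $w=\lceil T^d\rceil$ with $2(1-b-a)<d<\min\{4a-1,1\}$. Then $\theta_*^2w\to0$ and $\mathcal D\to0$.

In both ranges the expected number of breaks is $o(m)$. Forbidding reversals after the $m$th therefore changes the sample with probability $o(1)$, and (7) gives the claim.

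For an $\mathcal F_0$-measurable path, take independent uniform signs and $w=\lceil T/m\rceil$. If $a>1/2-b/4$, then $\theta_*^2w\to0$ and $\mathcal D\le2T\theta_*^4w\to0$. □
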